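# The Round Complexity of Privately Learning a Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, Li, Singhal, and Ullman privately learn a Gaussian of condition number $\kappa$ from $O(\log\kappa)$ noisy sums, each chosen after seeing the previous ones. We prove that their recursion is necessary, and optimal in its dependence on $\kappa$, for protocols built from noisy sums over fresh users or from locally private messages. In high dimension, $T$ rounds require about $\kappa^{1/T}$ samples in the first model and $\kappa^{2/T}$ in the second. Even without privacy, $n$ users sending $b$ bits each need $\Omega(\log\kappa/(\log(nd)+b/d))$ rounds in every dimension $d\ge3$, whereas one round suffices in dimension two. For locally private linear regression with Gaussian covariates, we determine the tradeoff between rounds, samples, dimension, and accuracy up to a constant factor. The main new tool is a Hardy inequality for statistical queries, which limits the factor by which one round can increase Fisher information.

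## 1 Introduction

Differential privacy [DMNS06] is often used where no one is trusted to see the data. The analyst then receives either randomized messages from individual users or noisy sums over groups of users. Each round of such a protocol means contacting a large population and waiting for its replies, so rounds are expensive. How much interaction private learning needs has been asked since the first work on the subject [KLNRS11, STU17].

Kamath, Li, Singhal, and Ullman [KLSU19] showed how useful interaction can be for learning a Gaussian $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. Perturbing the empirical covariance once takes a number of samples linear in $\kappa$. Their *recursive private preconditioning* makes the dependence polylogarithmic, at the price of $O(\log\kappa)$ rounds.

> *Example:* Suppose the data lie within distance $1$ of an unknown plane through the origin of $\mathbb R^3$, and have spread $\sqrt\kappa$ along it. A noisy covariance matrix from $n$ users locates the plane up to an angle $1/\mathrm{poly}(n)$. The analyst can then stretch the estimated normal direction and ask again. After about $\log\kappa/\log n$ rounds, the thickness of the data becomes visible.

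It is not obvious that these rounds are needed. A binary search can often be replaced by one round of histograms at all scales, and univariate Gaussians can be learned this way [JKMW19]. Users may also report arbitrary functions of their samples, including hashes of their least significant bits.

We show that no such method removes the recursion:

- For every number of rounds, recursive preconditioning has the optimal exponent of $\kappa$ in high dimension.
- Interaction is needed exactly when the dimension is at least three, and it is needed for short messages even when they are not private.
- For linear regression, which is a special case, we obtain the full tradeoff up to a constant factor.

### 1.1 Our Results

Each of $n$ users holds one sample. In a *local* protocol, users send $\varepsilon$-differentially private messages. In a *noisy-sum* protocol, the analyst sees sums $\sum_i f(X_i)$ over groups of users, released by the Gaussian mechanism with $\varepsilon^2/2$-concentrated privacy [BS16]. The randomizers and vector-valued functions $f$ are arbitrary and may depend on earlier rounds. Computation is unrestricted. Unless stated otherwise, each user takes part once, $\varepsilon\le1$, $\kappa$ exceeds an absolute constant, and protocols succeed with probability $2/3$.

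#### 1.1.1 Learning Gaussians

Our lower bounds hold for *preconditioning*: finding $\hat\Sigma$ with $\hat\Sigma\preceq\Sigma\preceq1000\hat\Sigma$. This is the task in [KLSU19, Theorem 1.2]. It is no harder than learning to total variation distance $1/5$.

**Theorem 1.1 (Optimal Exponent).** *Let $d\ge6T+1$. Preconditioning every $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ with $I\preceq\Sigma\preceq\kappa I$ in $T$ rounds requires*
$$n=\Omega\Big(\frac{\kappa^{2/T}}{T^3\varepsilon^2}\Big)\ \text{ for local protocols},\qquad n=\Omega\Big(\frac{\kappa^{1/T}}{T^{3/2}\varepsilon}\Big)\ \text{ for noisy-sum protocols}.$$
*Recursive preconditioning attains both bounds, and learns to total variation distance $\alpha$, up to a factor $\mathrm{poly}(d,1/\alpha,\log(\kappa/\varepsilon))$.*

If users may speak in every round, the local bound loses one more factor of $T$. The next theorem covers small dimensions, weak privacy, and protocols with no privacy at all.

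**Theorem 1.2 (Number of Rounds).** *Let $d\ge3$ and $b\ge1$. If each message is either $b$ bits long or $b$-differentially private, preconditioning requires*
$$T=\Omega\Big(\frac{\log\kappa}{\log(nd)+b/d}\Big)$$
*rounds. For $b$-bit messages and $n\ge(d\log\kappa)^{C}$, where $C$ is an absolute constant, this many rounds (rounded up) suffice up to a constant factor.*

For $\kappa=2^d$, for instance, $\mathrm{poly}(d)/\varepsilon^2$ users suffice with interaction. A local protocol with a constant number of rounds needs $2^{\Omega(d)}$ users. The condition $d\ge3$ is necessary.

**Theorem 1.3 (Dimension Two).** *For $d\le2$, a one-round local protocol learns $\mathcal N(0,\Sigma)$ to total variation distance $\alpha$ with $O(\log^4(\kappa/\alpha)/\alpha^2\varepsilon^2)$ users.*

#### 1.1.2 Linear Regression

For $w\in\mathbb R^p$, let $P_w$ be the law of $(x,\langle w,x\rangle+\xi)$, where $x\sim\mathcal N(0,I_p)$ and $\xi\sim\mathcal N(0,1)$ are independent.

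**Theorem 1.4 (Regression).** *Let $p\ge6$, $R\ge18\alpha$, and $T\le2^p$. The number of users a $T$-round local protocol needs to estimate every $w$ with $|w|\le R$ to Euclidean error $\alpha$ is*
$$n=\Theta\left(\frac{p^2}{\varepsilon^2}\Big(T\big((R/\alpha)^{2/T}-1\big)+\frac1{\alpha^2}\Big)\right).$$
*The lower bound holds for all $T$.*

Thus each bit of accuracy costs $p^2/\varepsilon^2$ users, however small the label noise is compared with the current error. The lower bound also holds for noisy sums, with $n^2\varepsilon^2$ in place of $n\varepsilon^2$. So no one-pass noisy gradient or Newton method with a fixed batch size converges superlinearly. The main ingredient is the following inequality.

**Theorem 1.5 (Hardy Inequality for Queries).** *Let $p\ge6$, let $F$ take values in the unit ball of a Hilbert space, and let $g(w)=\mathbb E_{P_w}F$. For every density $\pi$ on $\mathbb R^p$ with Fisher information $J(\pi)=4\int|\nabla\sqrt\pi|^2$,*
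$$\mathbb E_{w\sim\pi}\|\nabla g(w)\|^2\le\frac{C}{p^2}\,J(\pi),$$
*where $C$ is an absolute constant.*

#### 1.1.3 Reusing Samples

The algorithm of [KLSU19] works with fresh users in each round, but as written it applies every query to the same dataset. For such algorithms we prove a weaker bound.

**Theorem 1.6.** *Let $d\ge7$. Suppose an algorithm preconditions using $T$ adaptive noisy sums over one dataset, composed to give $\varepsilon^2/2$-concentrated privacy. Then*
$$n\ge\kappa^{1/(2T)}\exp\big(-O(1+\varepsilon\sqrt{T\log\kappa})\big).$$

Constant $T$ therefore requires $\kappa^{\Omega(1)}$ samples, and $\mathrm{polylog}(\kappa)$ samples require $\Omega(\log^{1/3}\kappa)$ rounds. We do not obtain the sharp tradeoff in this model, nor the sharp power of $d$ in Theorem 1.1.

#### 1.1.4 Comparison to Known Lower Bounds for Interaction

Exponential gaps between one round and many are known for masked parities [KLNRS11]. They are also known for linear classification and convex loss minimization over worst-case distributions [DF19, DF20]. Gaps between $T$ and $T+1$ rounds are known for pointer chasing [JMR20]. Smith, Thakurta, and Upadhyay [STU17] bound the rounds of convex optimization for a restricted class of oracles. Within parametric estimation, interaction is known to help for sparse means, but by at most polynomial factors [ACST22]. To our knowledge, ours are the first bounds showing that a classical parametric model needs an unbounded number of rounds.

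### 1.2 Techniques

**First Attempt: Worst-Case Information.** The usual lower bounds control the information in a message uniformly over the parameter [DJW18, BCÖ20]. They apply equally to any number of rounds, so they cannot show that rounds help. Indeed, a query tailored to the true plane is very informative. We must use the fact that the analyst does not yet know which query this is.

**Two Samples from a Random Subspace.** The mean square of a query's expectation, over a random parameter, involves only two samples. Two samples from a random subspace look as if each carried independent noise, at the scale of our uncertainty about the subspace. This apparent noise hides all finer structure. We stack $T$ random subspaces at geometrically decreasing scales and show that each round uncovers at most one.

**Growth of Fisher Information.** That argument loses polynomial factors, because it insists that nothing is learned about finer scales. For a sharp bound we track the Fisher information $J$ of the posterior. A query adds $O(\mathbb E\|\nabla g\|^2)$ to it. We show that $\|\nabla g\|$ exceeds $CK/s$ on at most a $K^{-p/2}$ fraction of any Gaussian of radius $s$. The function $1/|w|$ in Hardy's inequality has the same property, and this property alone implies Theorem 1.5. Hence a round with $n_t$ users multiplies $J$ by at most $1+Cn_t\varepsilon^2/p^2$, whatever the shape of the posterior.

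### 1.3 Additional Related Work

*Private Gaussian Estimation.* With a trusted curator, approximate privacy allows the dependence on $\kappa$ to be removed [KMSSU22, AL22]. Those algorithms compute nonlinear functions of many raw samples, so our bounds do not apply to them. Our upper bound for Theorem 1.1 is the algorithm of [KLSU19] in the form given in [BDKU20], and we claim no novelty for it.

*Lower Bound Methods.* Second-moment arguments are standard for statistical queries [Kea98, FGRVX17]. Chen, Gong, Ye, and Zhang [CGYZ26] use a round-by-round recursion for Fisher information in quantum tomography of Gaussian states. Sharan, Sidford, and Valiant [SSV19] prove that limited memory slows high-accuracy regression.

*Harmonic Analysis.* The Fourier computation in Lemma 4.1 follows Kaufman's method for projection theorems [Kau68]. Passing from bounds at every scale to a Hardy inequality is the idea of the Fefferman–Phong inequality [Fef83]. We prove a version with the dependence on dimension that we need.

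## 2 Preliminaries

We write $PF=\mathbb E_{X\sim P}F(X)$. The Euclidean norm is $|\cdot|$. Hilbert and Hilbert–Schmidt norms are $\|\cdot\|$, and Hilbert spaces are separable. The total variation norm of a signed measure is $\|\cdot\|_1$. The letters $C,c$ denote positive absolute constants that may change between lines.

The Hellinger distance is $H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$. It dominates $d_{\rm TV}$, and its square is subadditive over products.

**Releases and Their Cost.** One definition covers our models.

**Definition 2.1.** A *release of cost $N$* maps each data distribution $P$ to an output distribution $Q(P)$, so that for some Hilbert-valued $F$ with $\sup\|F\|^2\le N$,
$$H(Q(P),Q(P'))\le\|PF-P'F\|\quad\text{for all }P,P'.$$
A *$T$-round protocol of cost $N$* observes $T$ releases. Each is chosen from the earlier outputs and public coins, and their costs $N_t$ always sum to at most $N$.

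Independent releases in one round form a single release. Their costs add, by taking the direct sum of the functions $F$.

**Lemma 2.2.** *The following are releases.*

1. *A user's message in a local protocol, with cost $O(\varepsilon^2)$. This holds even if the user has spoken before, provided all her messages together are $\varepsilon$-private.*
2. *A noisy sum over $s$ fresh users, with cost $O(s^2\varepsilon^2)$.*
3. *A suitable valid answer to a statistical query of tolerance $\tau$, with cost $O(1/\tau^2)$.*

*Proof.* (1) Given the transcript, the samples remain independent, because its likelihood factors over users. Fix a point $z_0$, and let $Q_0$ be the law of the new message on input $z_0$. Let $L_m(z)\in[e^{-\varepsilon},e^\varepsilon]$ be the likelihood ratio, between inputs $z$ and $z_0$, of the user's earlier messages followed by $m$. The root density of $Q(P)$ is the normalization of $m\mapsto\sqrt{PL_m}$ in $L^2(Q_0)$. Square roots and normalization are both $O(1)$-Lipschitz in this range. So we may take $F(z)=C(L_\cdot(z)-1)$.

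(2) After translating and scaling, the output is $\sum_if(X_i)+Z$ with $Z\sim\mathcal N(0,I)$ and $|f|\le\varepsilon$. Replace the samples one at a time. By the triangle inequality, the Hellinger distance is at most $s$ times its value for one sample.

Let $L^f_Z=\exp(\langle Z,f\rangle-|f|^2/2)$ and $D^f=(P-P')L^f_Z$. Jensen's inequality gives $PL^f_Z\ge e^{\langle Z,Pf\rangle-1/2}$. So for one sample,
$$H^2\le\mathbb E_Z\frac{(D^f)^2}{PL^f_Z}\le e^{3/2}\|D^f\|_4^2\le e^{3/2}\|D^{\sqrt3f}\|_2^2 .$$
The last step is Gaussian hypercontractivity, since the noise operator with correlation $1/\sqrt3$ maps $L^{\sqrt3f}$ to $L^f$. Take $F=se^{3/4}(L^{\sqrt3f}_\cdot-1)$, whose squared norm is $s^2e^{3/2}(e^{3|f|^2}-1)$.

(3) Answer a query $|f|\le1$ by $Pf+\tau U$, where $U$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $H\le\frac{\pi}{2\tau}|Pf-P'f|$. ∎

A local protocol therefore has cost $O(n\varepsilon^2)$, or $O(Tn\varepsilon^2)$ if users speak repeatedly. A noisy-sum protocol has cost $O(n^2\varepsilon^2)$.

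**Reductions.** Two centered Gaussians at total variation distance below $1/2$ have variances within a factor $25$ in every direction. Given a learner with error $1/5$, replace its output by a centered Gaussian within $1/4$ of it and divide the covariance by $25$. This gives a preconditioner. Lower bounds for preconditioning pass to higher dimensions by appending independent standard coordinates.

**Lemma 2.3.** *Let $R\ge1$. A protocol that preconditions in dimension $p+1$ with $\kappa=16R^2$ also estimates every $|w|\le R$ to error $32$ from samples of $P_w$.*

*Proof.* Map a sample $(x,y)$ to $2(Rx,y)$. This is the image of $2(Rx,\xi)$ under a shear with singular values in $[1/2,2]$, so its covariance lies between $I$ and $16R^2I$. Output any $\hat w$ whose covariance is consistent with $\hat\Sigma$. The variance of $y-\langle\hat w,x\rangle$ is $1$ under $P_{\hat w}$ and $1+|w-\hat w|^2$ under $P_w$. On success their ratio is at most $1000$. ∎

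**Fourier Analysis.** Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\varphi_K$ by $\hat\varphi_K(u)=\chi(u/K)$. Then $\|\varphi_K\|_1\le C$ and $\|\varphi_K'\|_1\le CK$. For Hilbert-valued $h$ on $\mathbb R$, Cauchy–Schwarz with weight $1+y^2$ and Plancherel's theorem give
$$\Big(\int\|h(y)\|\,dy\Big)^2\le C\int\big(\|\hat h(u)\|^2+\|\hat h'(u)\|^2\big)\,du.\tag{1}$$

## 3 Lower Bounds for Learning Gaussians

### 3.1 Two Samples from a Random Subspace

Let $x,x'\sim\mathcal N(0,I_k)$ be independent, where $k\ge2$. Let $G$ be their $2\times2$ Gram matrix and $\lambda$ its smaller eigenvalue. Then
$$1/\lambda\le\operatorname{tr}G^{-1}=1/\Delta+1/\Delta',\tag{2}$$
where $\Delta,\Delta'\sim\chi^2_{k-1}$ are the squared distances of each vector from the line through the other. Write $\gamma_\lambda=\mathcal N(0,\lambda I_q)$.

**Lemma 3.1.** *Let $W$ be a $q\times k$ standard Gaussian matrix. Let $\mu_x$ be signed measures on $\mathbb R^q$ of uniformly bounded norm, and let $\sup\|F\|^2\le N$. Then*
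$$\mathbb E_W\Big\|\mathbb E_x\int F(x,Wx+v)\,\mu_x(dv)\Big\|^2\le N\cdot\mathbb E_{x,x'}\|\mu_x*\gamma_\lambda\|_1^2 .$$

*Proof.* The left side equals
$$\mathbb E_{x,x'}\mathbb E_W\iint\langle F(x,Wx+v),F(x',Wx'+v')\rangle\,\mu_x(dv)\mu_{x'}(dv').$$
Given $x,x'$, the pair $(Wx,Wx')$ is Gaussian with covariance $G\otimes I_q\succeq\lambda I$. It therefore has the law of $(U+Z,U'+Z')$, where $Z,Z'\sim\gamma_\lambda$ are independent of each other and of $(U,U')$. Integrating out $Z$ and $Z'$ replaces each $\mu$ by $\mu*\gamma_\lambda$. The inner expectation is then at most $N\|\mu_x*\gamma_\lambda\|_1\|\mu_{x'}*\gamma_\lambda\|_1$. Cauchy–Schwarz and symmetry finish the proof. ∎

### 3.2 Revealing One Scale per Round

Let $\theta_1,\dots,\theta_{T+1}$ be independent random parameters that determine the data distribution $P$. Let $P_t$ be a distribution determined by $\theta_1,\dots,\theta_t$. In the *simulated run* of a protocol, round $t$ is answered from $Q_t(P_t)$ instead of $Q_t(P)$.

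**Lemma 3.2.** *In the simulated run, for each $t\le T+1$, the parameters $\theta_{<t}$ and the first $t-1$ rounds are jointly independent of $\theta_{\ge t}$. The real and simulated runs can be coupled, with the same parameters, to agree except with probability*
$$\sum_t\mathbb E\,d_{\rm TV}(Q_t(P),Q_t(P_t)),$$
*where the expectation is over the simulated run.*

*Proof.* The first $t-1$ simulated rounds use only $\theta_{<t}$ and independent randomness. For the second claim, couple each round maximally as long as the transcripts agree, and sum over the first round in which they differ. ∎

### 3.3 The Optimal Exponent

The lower bounds of Theorem 1.1 follow from Lemma 2.2 and the next theorem.

**Theorem 3.3.** *If $d\ge6T+1$, every $T$-round preconditioning protocol has cost $N\ge c\,\kappa^{2/T}/T^3$.*

*Proof.* We may take $d=6T+1$. Put $\eta=(C_1T/\kappa)^{1/T}$ for a large constant $C_1$, so that $\eta\le C\kappa^{-1/T}$.

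If $\eta>1/2$, it is enough to show $N\ge c/T$. This holds because the protocol distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,2000I)$, while those two runs can be coupled except with probability $\mathbb E\sum_t2\sqrt{N_t}\le2\sqrt{TN}$. Now assume $\eta\le1/2$.

Let $\theta_t=B_t$, for $t\le T$, be standard Gaussian $d\times6$ matrices. Let $\theta_{T+1}=\sigma$ be uniform on $\{1,2000\}$. Define
$$\Sigma_t=\sum_{s\le t}\eta^{s-T-1}B_sB_s^\top,\qquad\Sigma=\Sigma_T+\sigma I,$$
and let $P_t=\mathcal N(0,\Sigma_t)$ and $P=\mathcal N(0,\Sigma)$.

By Markov's inequality for the trace, $I\preceq\Sigma\preceq\kappa I$ with probability at least $0.99$. Since $\Sigma_T$ has rank less than $d$, the least eigenvalue of $\Sigma$ is $\sigma$. A preconditioner thus determines $\sigma$, and the real run finds $\sigma$ with probability at least $0.66$. The simulated run finds it with probability $1/2$.

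Consider round $t$ of the simulated run, with function $F$. Condition on the earlier rounds and on every parameter except $B_t$, which remains standard Gaussian. Put
$$\tilde F(v)=\mathbb E_{X\sim P_{t-1}}F\big(X+\eta^{(t-T-1)/2}v\big),\qquad D=\sum_{s>t}\eta^{s-t}B_sB_s^\top+\eta^{T+1-t}\sigma I .$$
Then $PF-P_tF=\mathbb E_x\int\tilde F(B_tx+v)\,\mu(dv)$ for $\mu=\mathcal N(0,D)-\delta_0$. Pinsker's inequality gives
$$\|\mu*\gamma_\lambda\|_1^2\le2\,\mathrm{KL}\big(\mathcal N(0,\lambda I+D)\,\|\,\gamma_\lambda\big)\le\frac{\|D\|_F^2}{2\lambda^2}.$$
By (2), $\mathbb E\lambda^{-2}\le4\,\mathbb E(\chi^2_5)^{-2}=4/3$. Lemma 3.1 now yields
$$\mathbb E_{B_t}\|PF-P_tF\|\le\sqrt{N_t}\,\|D\|_F .$$

The matrix $D$ is independent of $N_t$, and $\mathbb E\|D\|_F\le\mathbb E\operatorname{tr}D\le CT\eta$. By Lemma 3.2,
$$0.16\le CT\eta\cdot\mathbb E\sum_t\sqrt{N_t}\le CT\eta\sqrt{TN}.$$
Rearranging proves the theorem. ∎

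### 3.4 Long Messages and Dimension Three

Call a message *$b$-bounded* if, for some probability measure $Q_0$, its density with respect to $Q_0$ is at most $2^b$ on every input. A $b$-bit message is $b$-bounded, and a $b$-private message is $(b/\ln2)$-bounded. By Lemma 2.3, the next theorem implies the lower bound of Theorem 1.2.

**Theorem 3.4.** *Let $p\ge2$. If a $T$-round protocol with one $b$-bounded message per user estimates every $|w|\le R$ to error $32$, then*
$$\log_2R\le T\Big(\frac b{p-1}+C\log(np)\Big).$$

*Proof.* For a large constant $C_1$, put
$$K=\sqrt2\,(C_12^bn^2)^{1/(p-1)},\qquad r=\frac1{C_1nK\sqrt p}.$$
It suffices to show $R<12000\sqrt p\,r^{-T}$. Suppose not.

Let $\theta_t\sim\mathcal N(0,I_p)$ and $s_t=1000\,r^{t-T-1}$. Set $w_t=\sum_{i\le t}s_i\theta_i$ and $w=w_{T+1}$, and let $P_t=P_{w_t}$ and $P=P_w$. By Markov's inequality, $|w|\le R$ with probability at least $0.99$. So the real run succeeds with probability at least $0.66$. The simulated run is independent of the summand $1000\,\theta_{T+1}$, so it succeeds with probability at most $0.03$.

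Consider a user speaking in round $t$ of the simulated run. Condition on the earlier rounds and on $\theta_{<t}$. Let $F(z)$ be the density of her message on input $z$. It has norm $1$ in $L^1(Q_0)$ and squared norm at most $2^b$ in $L^2(Q_0)$. The same holds for
$$\tilde F(x,y)=\mathbb E_\xi F\big(x,\langle w_{t-1},x\rangle+s_ty+\xi\big).$$
Let $h=(w-w_t)/s_t$. It is independent of $\theta_t$ and satisfies $\mathbb E|h|\le2r\sqrt p$. The real and simulated message densities differ by
$$\mathbb E_x\int\tilde F(x,\langle\theta_t,x\rangle+v)\,\mu_x(dv),\qquad\mu_x=\delta_{\langle h,x\rangle}-\delta_0 .$$
We split $\mu_x=\mu_x*\varphi_K+\mu_x^{\rm hi}$ and bound the expected $L^1(Q_0)$ norm of each part.

Since $\|\mu_x*\varphi_K\|_1\le CK|\langle h,x\rangle|$, the first part contributes at most $CKr\sqrt p$.

For the second part,
$$\|\mu^{\rm hi}_x*\gamma_\lambda\|_1\le2\|\gamma_\lambda-\gamma_\lambda*\varphi_K\|_1\le Ce^{-\lambda K^2/4}.$$
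The last bound is trivial if $\lambda K^2\le1$. Otherwise it follows from (1) after rescaling to $\lambda=1$. By (2), $\lambda\ge\min(\Delta,\Delta')/2$, so
$$\mathbb Ee^{-\lambda K^2/2}\le2(1+K^2/2)^{-(p-1)/2}\le\frac{2}{C_12^bn^2}.$$
Apply Lemma 3.1 with $q=1$, conditionally on $h$. The second part contributes at most $C/(\sqrt{C_1}\,n)$ in $L^2(Q_0)$, and hence in $L^1(Q_0)$.

For large $C_1$, each user contributes at most $1/(10n)$ to the sum in Lemma 3.2. The two runs then agree with probability at least $0.9$, a contradiction. ∎

## 4 A Sharp Lower Bound for Linear Regression

Throughout this section $p\ge6$.

### 4.1 Gradients of Queries Are Rarely Large

**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds. Let $\sup\|F\|\le1$ and $g(w)=P_wF$. For all $v\in\mathbb R^p$, $s>0$, and $K\ge1$,*
$$\Pr_{w\sim\mathcal N(v,\,s^2I/p)}\big[\|\nabla g(w)\|>C_0K/s\big]\le K^{-p/2}.$$

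*Proof.* Write $g(w)=\mathbb E_xf(x,\langle w,x\rangle)$, where $f(x,y)=\mathbb E_\xi F(x,y+\xi)$. We use only that $\|f\|\le1$ and that $f$ has a bounded continuous derivative in $y$. These properties survive the substitution $f(x,\langle v,x\rangle+sy)$, so we may assume $v=0$ and $s=1$.

Let $\gamma=\mathcal N(0,I/p)$. Gaussian concentration gives $\gamma(|w|>4K)\le K^{-p/2}/2$. Suppose, for contradiction, that
$$E=\{w:\|\nabla g(w)\|>C_0K,\ |w|\le4K\}$$
has $\gamma(E)\ge K^{-p/2}/2$. Below, $w$ and $w'$ are independent draws from $\gamma$ conditioned on $E$.

Let $A(w)=\nabla g(w)/\|\nabla g(w)\|$, a linear map on $\mathbb R^p$ of Hilbert–Schmidt norm one. Then
$$C_0K<\mathbb E_w\|\nabla g(w)\|=\mathbb E_x\mathbb E_w\big\langle A(w)x,\ \partial_yf(x,\langle w,x\rangle)\big\rangle.\tag{3}$$
We split $f=f*\varphi_K+(f-f*\varphi_K)$, convolving in $y$.

*Low frequencies.* We have $\|\partial_y(f*\varphi_K)\|\le CK$ and $\mathbb E_x\|A(w)x\|\le1$. This part contributes at most $CK$ to (3).

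*High frequencies.* Define a vector-valued measure and a distribution on $\mathbb R$ by
$$\nu_x=\mathbb E_w\big[A(w)x\ \delta_{\langle w,x\rangle}\big],\qquad h_x=-(\nu_x-\nu_x*\varphi_K)' .$$
We will show that $h_x$ is an integrable function for almost every $x$. Integration by parts then shows that this part contributes
$$\mathbb E_x\int\langle h_x(y),f(x,y)\rangle\,dy\le\mathbb E_x\|h_x\|_1 .$$
Since $\hat h_x(u)=-iu(1-\chi(u/K))\hat\nu_x(u)$, inequality (1) gives
$$\mathbb E_x\|h_x\|_1^2\le C\int_{|u|\ge K}u^2M(u)\,du,\qquad M(u)=\mathbb E_x\big[\|\hat\nu_x(u)\|^2+\|\hat\nu_x'(u)\|^2\big].\tag{4}$$

Expanding the squares gives $M(u)=\mathbb E_{w,w'}\mathbb E_x\big[\Psi(x)e^{-iu\langle w-w',x\rangle}\big]$, where
$$\Psi(x)=\langle A(w)x,A(w')x\rangle\,\big(1+\langle w,x\rangle\langle w',x\rangle\big).$$
This is a polynomial of degree at most four. Hölder's inequality gives $\|\Psi\|_2\le CK^2$. The projection of $e^{i\langle a,x\rangle}$ onto Hermite degrees at most four has squared norm
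$$e^{-|a|^2}\sum_{k\le4}\frac{|a|^{2k}}{k!}\le Ce^{-|a|^2/2}.$$
Therefore $M(u)\le CK^2\,\mathbb E_{w,w'}e^{-u^2|w-w'|^2/4}$.

For every $w'$ and $a\ge0$, we have $\int e^{-a|z-w'|^2}\gamma(dz)\le(1+2a/p)^{-p/2}$. Jensen's inequality with exponent $p/6\ge1$ then gives
$$\mathbb E_we^{-u^2|w-w'|^2/4}\le\Big(\frac{(1+u^2/12)^{-p/2}}{\gamma(E)}\Big)^{6/p}\le\frac{CK^3}{u^6}.$$
So (4) is at most $CK^5\int_K^\infty u^{-4}du\le CK^2$.

Both parts of (3) are thus at most $CK$, with $C$ independent of $C_0$. This is a contradiction for large $C_0$. ∎

### 4.2 The Hardy Inequality

*Proof of Theorem 1.5.* Let $\phi=\sqrt\pi$, which we may assume lies in the Sobolev space $H^1$. For $k\in\mathbb Z$, put $E_k=\{\|\nabla g\|>C_02^k\}$. Then
$$\int\|\nabla g\|^2\phi^2\le4C_0^2\sum_k4^k\|1_{E_k}\phi\|_2^2 .$$
Write $\phi=\sum_{j\in\mathbb Z}\phi_j$, where $\phi_j$ keeps the frequencies $p2^j\le|\zeta|<p2^{j+1}$.

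Let $G_j$ be convolution with $\mathcal N(0,4^{-j}I/p)$. Its Fourier multiplier is at least $e^{-2p}$ on these frequencies. Hence $\phi_j=G_j\psi_j$ for some $\psi_j$ with $\|\psi_j\|_2\le e^{2p}\|\phi_j\|_2$.

For $k\ge j$, Lemma 4.1 says that $G_j1_{E_k}\le2^{-(k-j)p/2}$ everywhere. By Jensen's inequality and the symmetry of $G_j$,
$$\int_{E_k}\phi_j^2\le\int\psi_j^2\,G_j1_{E_k}\le\big(e^82^{-(k-j)}\big)^{p/2}\|\phi_j\|_2^2 .$$
The left side is also at most $\|\phi_j\|_2^2$. Since $e^8<2^{12}$ and $p\ge6$, for all $j,k$ we obtain
$$2^k\|1_{E_k}\phi_j\|_2\le a_{k-j}\,2^j\|\phi_j\|_2,\qquad a_i=2^i\min\{1,2^{-3(i-12)/2}\}.$$
The sequence $(a_i)_{i\in\mathbb Z}$ is summable. The triangle inequality and Young's convolution inequality give
$$\sum_k4^k\|1_{E_k}\phi\|_2^2\le C\sum_j4^j\|\phi_j\|_2^2\le\frac C{p^2}\int|\nabla\phi|^2 .\qquad∎$$

### 4.3 Putting It All Together

**Lemma 4.2.** *Let $w\sim\pi$ with $J(\pi)<\infty$. Let $Y$ be the output of a release of cost $N$ on $P_w$, and let $\pi_Y$ be the posterior. Then*
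$$\mathbb EJ(\pi_Y)\le J(\pi)+\min\{CNJ(\pi)/p^2,\ 4N\}.$$

*Proof.* Let $g(w)=P_wF$. We have $\partial_jg=P_w(x_j\xi F)$, and the variables $x_j\xi$ are orthonormal. Bessel's inequality gives $\|\nabla g\|^2\le N$.

The family $Q(P_w)$ is continuous in Hellinger distance, so it is dominated by some probability measure $\nu$. Let $\psi(w)\in L^2(\nu)$ be its root density. By Definition 2.1, $\psi$ is Lipschitz and $\|\partial_j\psi\|\le\|\partial_jg\|$ almost everywhere. Also $\langle\psi,\partial_j\psi\rangle=0$, because $\|\psi\|=1$. Hence
$$\mathbb EJ(\pi_Y)=4\iint|\nabla_w(\sqrt\pi\,\psi)|^2\,dw\,d\nu\le J(\pi)+4\,\mathbb E_\pi\|\nabla g\|^2 .$$
Now apply Theorem 1.5 or the bound $\|\nabla g\|^2\le N$. ∎

**Theorem 4.3.** *Let $R\ge18\alpha$. A $T$-round protocol that estimates every $|w|\le R$ to error $\alpha$ has cost*
$$N\ge cp^2\Big(T\big((R/\alpha)^{2/T}-1\big)+\alpha^{-2}\Big).$$

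*Proof.* Draw $w\sim\mathcal N(0,R^2I/4p)$, which has Fisher information $J_0=4p^2/R^2$. Then $|w|\le R$ with probability at least $3/4$, so the protocol succeeds with probability at least $1/2$.

Let $J_t$ be the Fisher information of the posterior after round $t$. The classical Hardy inequality states that $\mathbb E_\pi|w-v|^{-2}\le J(\pi)/(p-2)^2$ for every $v$. Applying it to the final posterior with $v=\hat w$ gives
$$\mathbb EJ_T\ge\frac{(p-2)^2}{2\alpha^2}\ge\frac{R^2}{18\alpha^2}\,J_0 .\tag{5}$$

Lemma 4.2 gives $\mathbb EJ_T\le J_0+4N$, so $N\ge cp^2/\alpha^2$. It also shows that $J_t/\prod_{s\le t}(1+CN_s/p^2)$ is a supermartingale. By the inequality of arithmetic and geometric means,
$$\mathbb EJ_T\le\Big(1+\frac{CN}{Tp^2}\Big)^TJ_0 .$$
Thus $N\ge cp^2T(u-1)$, where $u=(R^2/18\alpha^2)^{1/T}$. Finally, $v=18^{1/T}$ is at most $\min(u,18)$, so $(R/\alpha)^{2/T}-1=uv-1\le19(u-1)$. ∎

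With Lemma 2.2, this proves the lower bound of Theorem 1.4. With Lemma 2.3, it shows that preconditioning has cost $\Omega(d^2T(\kappa^{1/T}-1))$ for every $d\ge7$ and every $T$.

### 4.4 Reusing Samples

*Proof of Theorem 1.6.* By Lemma 2.3, it suffices to treat regression with $p=6$, $R=\sqrt\kappa/4$, and $\alpha=32$. We use the prior of Theorem 4.3. We may assume $n\le R$ and $T\le\log\kappa$, since otherwise the claim is immediate.

After translating and scaling, round $s$ outputs $Y_s=\sum_if_s(X_i)+\mathcal N(0,I)$, where always $\sum_s\sup|f_s|^2\le\varepsilon^2$. Let $\mathcal C_t$ be the class of such algorithms with $t$ rounds, at most $n$ samples, public coins, and noise variance $t/T$ in place of $1$. Let $J_t^*$ be the supremum over $\mathcal C_t$ of the expected Fisher information of the posterior. Then $J^*_0=J_0$, and (5) gives $J^*_T\ge cR^2J_0$.

Fix an algorithm in $\mathcal C_t$, with transcript $\Pi$. Let $S_i=x_i\xi_i$ be the score of sample $i$. The score of the transcript is $\sum_i\mathbb E[S_i\mid\Pi,w]$. By symmetry, the expected Fisher information of the posterior is at most
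$$J_0+n^2\,\mathbb E\big|\mathbb E[S_1\mid\Pi,w]\big|^2.\tag{6}$$

Split the noise of round $s$ into independent parts $Z_s$ and $Z'_s$, of variances $1/T$ and $(t-1)/T$. Put $U_s=f_s(X_1)+Z_s$. Let $\mathcal G$ be generated by $w$, the coins, the other samples, and all the $U_s$ and $Z_s'$. It determines $\Pi$, so conditioning on $\mathcal G$ instead can only increase (6).

Let $\mathbb P_0$ be the law under which each $U_s$ is pure noise, so that $X_1$ is unused. The true law has density $L(X_1)$ with respect to $\mathbb P_0$, where
$$L(z)=\exp\Big(T\sum_{s\le t}\big(\langle U_s,f_s(z)\rangle-|f_s(z)|^2/2\big)\Big).$$
Put $v=T\varepsilon^2$. For $a>0$, the Gaussian exponential martingale shows that $\mathbb E_0L(X_1)^{1+a}$ and $\mathbb E_0L(X_1)^{-a}$ are at most $e^{a(a+1)v/2}$. Jensen's inequality gives the same bound for $\mathbb E_0(P_wL)^{-a}$.

Take $\log B=v/2+4\sqrt{v\log R}$ and $a=4\sqrt{(\log R)/v}$. By Markov's inequality, the event
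$$\mathcal E=\{L(X_1)\le B,\ P_wL\ge1/B\}$$
fails with true probability at most $2R^{-8}$. Cauchy–Schwarz then gives $n^2\,\mathbb E|S_11_{\mathcal E^c}|^2\le CR^{-2}\le CJ_0$.

For the remaining part, let $g(w')=P_{w'}(L1_{L\le B})$. By Bayes' rule,
$$\mathbb E\big|\mathbb E[S_11_{\mathcal E}\mid\mathcal G]\big|^2=\mathbb E_0\frac{|\nabla g(w)|^2\,1_{P_wL\ge1/B}}{P_wL}\le B\,\mathbb E_0|\nabla g(w)|^2 .$$
The function $L$ is determined by the coins, by $U_1,\dots,U_t$, and by $Y_s-U_s$ for $s<t$. Under $\mathbb P_0$, these form the transcript of an algorithm in $\mathcal C_{t-1}$ that has the $U_s$ among its public coins. Applying Theorem 1.5 to its posterior gives $\mathbb E_0|\nabla g(w)|^2\le CB^2J^*_{t-1}$.

Since $J^*_{t-1}\ge J_0$, we conclude that $J^*_t\le Cn^2B^3J^*_{t-1}$. Hence $cR^2\le(Cn^2B^3)^T$. As $\log B=O(\varepsilon\sqrt{T\log\kappa})$, the theorem follows. ∎

## 5 Matching Upper Bounds

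We use one standard primitive. By randomized response, $m$ users sending one $\varepsilon$-private bit each give an unbiased estimate of the mean of a $[-1,1]$-valued function. Its error is subgaussian with variance proxy $O(1/m\varepsilon^2)$.

### 5.1 Recursive Preconditioning

Start from $U_0=\kappa I$. In round $t$, the users rescale their samples by $U_{t-1}^{-1/2}$, which gives covariance $M\preceq I$. Suppose the round produces a symmetric $\hat M$ with
$$(1-\zeta)M-\eta I\preceq\hat M\preceq(1+\zeta)M+\eta I,\tag{7}$$
where $\zeta,\eta\le1/6$. Set $U_t=U_{t-1}^{1/2}(\hat M+\eta I)U_{t-1}^{1/2}/(1-\zeta)$. Then $\Sigma\preceq U_t\preceq(1+3\zeta)\Sigma+3\eta U_{t-1}$, and so
$$\Sigma\preceq U_T\preceq\big((1+3\zeta)(1+6\eta)+(3\eta)^T\kappa\big)\Sigma .$$

Take $\zeta=c\alpha/\sqrt d$ and $\eta=\zeta\kappa^{-1/T}$. By Pinsker's inequality, $\mathcal N(0,U_T)$ is within total variation distance $\alpha$ of the truth.

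We may assume $T\le\log\kappa$. In the local model, estimating each entry of $M$ from clipped products achieves (7), with failure probability $1/(3T)$, using $\tilde O(d^4/\eta^2\varepsilon^2)$ users. With noisy sums, the estimator NaivePCE of [KLSU19] achieves it using $\tilde O(d/\zeta^2+d^{3/2}/\eta\varepsilon)$ users. This completes Theorem 1.1.

For Theorem 1.2, take $\zeta=1/6$ and $n\ge(d\log\kappa)^C$. The one-bit protocol achieves $\eta\le n^{-1/4}$. Alternatively, each user can send her rescaled sample, clipped and rounded to $\lfloor b/d\rfloor$ bits per coordinate. The empirical covariance then achieves $\eta\le\mathrm{poly}(d,\log n)\,2^{-b/d}$. The better of the two has $\log(1/3\eta)=\Omega(\log n+b/d)$, and we stop once $(3\eta)^T\kappa\le1$. ∎

### 5.2 Linear Regression

Suppose the current estimate has error $\Delta=w-\hat w$ with $|\Delta|\le s$, where $s\ge1$ is known. Put $z=y-\langle\hat w,x\rangle$. The Gaussian characteristic function gives
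$$m_0=\mathbb E\cos(z/s)=e^{-(|\Delta|^2+1)/2s^2}\in[1/e,1],$$
$$m_j=\mathbb E[\sin(x_j)\sin(z/s)]=e^{-1/2}m_0\sinh(\Delta_j/s).$$

Divide $m$ users among these $p+1$ means. With probability at least $1-2^{-p}/3$, the vector of estimates has error $O(p/\varepsilon\sqrt m)$. Clip $\hat m_0$ to $[1/e,1]$, and add $s\operatorname{arsinh}(\sqrt e\,\hat m_j/\hat m_0)$ to $\hat w_j$. Since $\operatorname{arsinh}$ is $1$-Lipschitz and $\sum_jm_j^2=O(1)$, the new error is $O(sp/\varepsilon\sqrt m)$.

Let $\rho=\max\{2,(R/\alpha)^{1/T}\}$, and start from $\hat w=0$ with error bound $R$. While the bound is at least $1$ and exceeds $\alpha$, divide it by $\rho$ using $O(p^2\rho^2/\varepsilon^2)$ users. If it falls between $\alpha$ and $1$, finish with one round using $s=1$ and $O(p^2/\alpha^2\varepsilon^2)$ users.

This takes at most $T'=\min\{T,\lceil\log_2(R/\alpha)\rceil\}$ rounds, and $T'\rho^2=O(T((R/\alpha)^{2/T}-1))$. Since $T\le2^p$, a union bound over rounds completes Theorem 1.4. ∎

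### 5.3 One Round in Dimension Two

*Proof of Theorem 1.3.* Write $X_1=\sigma Z_1$ and $X_2=\mu X_1+\tau\sigma Z_2$, with $Z_1,Z_2$ independent standard Gaussians. The bounds on $\Sigma$ give
$$1\le\sigma\le\sqrt\kappa,\qquad|\mu|\le\sqrt\kappa,\qquad\kappa^{-1/2}\le\tau\le\sqrt\kappa .$$
The ratio $X_2/X_1$ has a Cauchy distribution with quartiles $\mu-\tau$, $\mu$, and $\mu+\tau$.

Round $X_1$ and $X_2/X_1$ to a grid of spacing $\alpha/\sqrt\kappa$ in $[-10\sqrt\kappa,10\sqrt\kappa]$, which has $D=O(\kappa/\alpha)$ points. In one round, $m$ users can estimate a histogram on $D$ points with maximum error $O(\sqrt{\log D}/\varepsilon\sqrt m)$ and failure probability $1/D$ [BS15]. Use a separate group of users for each dyadic level, as in [CKS19]. This estimates both distribution functions to error $\alpha$ with $O(\log^4D/\alpha^2\varepsilon^2)$ users.

The estimated quartiles give $\sigma$ and $\tau$ to relative error $O(\alpha)$, and $\mu$ to error $O(\alpha\tau)$. The law of $X_1$ is then correct to total variation distance $O(\alpha)$. So is the law of $X_2$ given $X_1$, on average over $X_1$. Rescaling $\alpha$ finishes the proof. For $d=1$ only $\sigma$ is needed. ∎
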